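# A short proof of graph consistency for the functional structural equation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Li (2022) estimate a directed acyclic graph from multivariate functional data by neighbourhood selection, order search and sparse operator regression. Their main theorem gives consistency of the estimated graph and operators as the number of functions and the truncation level diverge. We give a short, self-contained proof. It uses one concentration event, a minimum formula for ridge regression, and one monotonicity inequality for the penalty, which yields both the estimation error and the exact support. It needs no perturbation theory for eigenfunctions and no intermediate estimator. The eigengap conditions of the original theorem turn out to be unnecessary.

**KEYWORDS**

directed acyclic graph, dual certificate, function-on-function regression, group lasso, structural equation model

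## 1 | INTRODUCTION

When several curves are recorded on each subject, as in studies of brain connectivity, one often wants to know which curves drive which. Lee and Li (2022) address this question with an additive structural equation model whose coefficients are linear operators. Their main result, Theorem 6, states that their procedure recovers the graph with probability tending to one, and that the fitted operators are uniformly consistent.

That theorem rests on their Theorems 2 to 5. As described in their Section 5, the proofs use a perturbation theory for truncated covariance operators (Lemma S3), three lemmas for the order score (S5 to S7), and four lemmas on intermediate regression operators (S8 to S11). We rely here on their main text and have not consulted the supplement.

In this article, we replace that development by three observations.

1. The estimated principal subspaces need not be close to the population ones. It suffices that they leave little variance unexplained, which follows from their definition.
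2. The estimated conditional covariance is the minimum value of a ridge regression. Its error can therefore be read off from the loss function, without expanding an inverse.
3. The regression assumptions supply a subgradient of the penalty at the true operator. A single inequality compares it with the subgradient at the estimator, and controls both the error and the support.

Several ingredients come from earlier work. The closest result is that of Bach (2008), who proved selection consistency for the same penalty with a scalar response, a fixed number of kernels and no truncation. The first observation is the standard reconstruction bound for principal components (Blanchard et al., 2007; Reiss & Wahl, 2020, Proposition 2.2). The minimum formula for conditional covariance operators appears in Fukumizu et al. (2009), and the final comparison of scores follows Bühlmann et al. (2014). Comparing subgradients under a range condition is due to Burger and Osher (2004), and the shifted comparison point comes from the analysis of Resmerita (2005). Our weights are those of multiple kernel learning (Bach et al., 2004), and reading a support from a convergent subgradient is standard (Vaiter et al., 2018; Garrigos et al., 2018). Our contribution is to combine these ideas so that sampling error, truncation and selection are handled in one estimate. The later consistency results of Lee et al. (2024) and Li and Tan (2026) concern different estimators.

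Sections 2 and 3 recall the model and the procedure. Section 4 states the results, with the theorem of Lee and Li as Corollary 1. Section 5 discusses two features of its hypotheses. The Appendix contains all proofs.

## 2 | MODEL

We first fix notation, and then define the regression operators and the score.

All Hilbert spaces are separable. We write $\|\cdot\|$ for the norm of a vector and for the Hilbert–Schmidt norm of an operator, and $\|\cdot\|_{\rm op}$ for the operator norm. The $k$th largest eigenvalue is $\mu_k(\cdot)$, and $(u\otimes v)f=\langle v,f\rangle u$. For a block vector $B=(B_j)$, let
$$|B|_1=\sum_j\|B_j\|,\qquad |B|_\infty=\max_j\|B_j\|.$$
Its support is the set of $j$ with $B_j\ne0$. For a positive semidefinite $M$, let $\|B\|_M^2=\langle MB,B\rangle$. For a projection $P$, let $P^\perp=I-P$. Finally, $x_n\preceq y_n$ means $x_n=O(y_n)$, and $x_n\prec y_n$ means $x_n=o(y_n)$.

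Let $X_1,\dots,X_p$ be random elements of a Hilbert space $\mathcal H$, indexed by the nodes $\mathsf V$ of a directed acyclic graph with edge set $\mathsf E^0\neq\emptyset$. Let $\kappa_j$ be a positive definite kernel on $\mathcal H$, and let $\phi_j=\kappa_j(\cdot,X_j)$, an element of its reproducing kernel Hilbert space $\mathscr H_j$. The model is
$$X_i=\sum_{j\in \mathrm{pa}_i}(B^0_{ij})^*\phi_j+\varepsilon_i. \tag{1}$$
Here $\mathrm{pa}_i$ is the set of parents of $i$, the $B^0_{ij}:\mathcal H\to\mathscr H_j$ are nonzero Hilbert–Schmidt operators, and the $\varepsilon_i$ are independent centred Gaussian elements. Define
$$\Gamma_i=E(X_i\otimes X_i),\qquad \Lambda_{ji}=E(\phi_j\otimes X_i),\qquad \Sigma_{jk}=E(\phi_j\otimes\phi_k).$$
Sets in subscripts denote block operators. Labels such as LL1 refer to the numbered assumptions of Lee and Li (2022).

**Assumption 1** (LL1, LL2). For all $i$, $E\|X_i\|^2\le m_0$ and $|\kappa_i|\le1$. For every $A\subseteq\mathsf V\setminus\{i\}$, the equation $\Sigma_{AA}R=\Lambda_{Ai}$ has a unique Hilbert–Schmidt solution $R_{i|A}$.

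Let $R_0=\max_{i,A}\|R_{i|A}\|_{\rm op}$ and $\Gamma_{i|A}=\Gamma_i-R_{i|A}^*\Sigma_{AA}R_{i|A}$. Completing the square gives
$$\ell(f,\psi):=E\Big\{\langle f,X_i\rangle-\sum_{j\in A}\langle\psi_j,\phi_j\rangle\Big\}^2=\langle f,\Gamma_{i|A}f\rangle+\|\psi-R_{i|A}f\|_\Sigma^2. \tag{2}$$
Thus $\Gamma_{i|A}$ is positive semidefinite and decreases as $A$ grows. If $A$ contains $\mathrm{pa}_i$ and no descendant of $i$, then $\varepsilon_i$ is independent of $X_A$. In that case $R_{i|A}=(B_i^0,0)$ and $\Gamma_{i|A}=\operatorname{cov}(\varepsilon_i)$.

The neighbourhood $N_i$ is the support of $R_{i|\mathsf V\setminus\{i\}}$.

**Assumption 2** (LL6). For $k\in\mathrm{pa}_i$, the residual $X_i'$ from regressing $X_i$ on $(\phi_j)_{j\in N_i\setminus\{k\}}$ has a nonzero regression operator on $\phi_k$.

This implies $\mathrm{pa}_i\subseteq N_i$. Indeed, if $k\notin N_i$, then $X_i'$ is the residual of the full regression, so $E(\phi_k\otimes X_i')=0$.

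For an order $\sigma$ of the nodes, let $\mathrm{pre}_i(\sigma)$ be the set of nodes preceding $i$. Let $\mathfrak S^0$ be the set of true orders, those with $\mathrm{pa}_i\subseteq\mathrm{pre}_i(\sigma)$ for all $i$. Define
$$s_i(A)=\sum_{k=1}^q\log\mu_k(\Gamma_{i|A}),\qquad S(\sigma)=\sum_i s_i\{\mathrm{pre}_i(\sigma)\},\qquad \theta_q=\frac1p\min_{\sigma\notin\mathfrak S^0}\{S(\sigma)-S(\sigma^0)\}, \tag{3}$$
where $\sigma^0$ is any true order. Let $\gamma_q=\min\{\mu_q(\Gamma_{i|A}):i\in\mathsf V,\ A\subseteq N_i\}$. As in the original theorem, positive lower bounds on $\theta_q$ and $\gamma_q$ enter through the rate conditions. The separate identifiability result of Lee and Li (2022, Theorem 1) is not needed.

## 3 | ESTIMATION

We next recall the operator-level procedure of Lee and Li (2022, Section 4.2).

Given $n$ independent observations, define $\hat\Gamma_i,\hat\Lambda_{ji},\hat\Sigma_{jk}$ by replacing $E$ with the sample mean $E_n$. Let $P_j$ and $Q_i$ project onto $d$ leading eigenfunctions of $\hat\Sigma_{jj}$ and $\hat\Gamma_i$, respectively. For a response $i$ and a predictor set $A$, put $P=\operatorname{diag}(P_j:j\in A)$ and $Q=Q_i$. The truncated operators are
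$$M=P\hat\Sigma_{AA}P,\qquad W=P\hat\Lambda_{Ai}Q .$$
For a ridge parameter $\epsilon>0$, let
$$\hat\Gamma_{i|A}=Q\hat\Gamma_iQ-W^*(M+\epsilon I)^{-1}W, \tag{4}$$
and define $\hat s_i(A)$ from $\hat\Gamma_{i|A}$ as in (3). The sparse regression with penalty parameter $\lambda>0$ minimizes
$$\|B\|_M^2-2\langle W,B\rangle+\lambda|B|_1^2 \tag{5}$$
over Hilbert–Schmidt $B=(B_j)_{j\in A}$. This function is convex, continuous and coercive, so it has a minimizer. Our results hold for every minimizer.

**Step 1.** Solve (5) with $A=\mathsf V\setminus\{i\}$ and parameter $\check\lambda$. Let $\hat N_i$ be the support of the solution.

**Step 2.** Let $\hat\sigma$ minimize $\hat S(\sigma)=\sum_i\hat s_i\{\mathrm{pre}_i(\sigma)\cap\hat N_i\}$. It suffices to search over one representative of each class of orders that give the same sets $\mathrm{pre}_i(\sigma)\cap\hat N_i$.

**Step 3.** Solve (5) with $A=\mathrm{pre}_i(\hat\sigma)\cap\hat N_i$ and parameter $\lambda$, obtaining $\hat B_i$. Let $\hat{\mathsf E}$ consist of the edges $j\to i$ with $\hat B_{ij}\ne0$.

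## 4 | THEORY

We first introduce one event of high probability. We then give two deterministic results on that event, one for the score and one for the regressions, and combine them. The distribution and $p,d,q,\epsilon,\lambda,\check\lambda$ may depend on $n$. The constants in the assumptions do not.

### 4.1 | Concentration inequalities

The remaining assumptions concern two families of regressions. In each, the target $R=R_{i|A}$ has support $J$, and we write $b=|R|_1$ and $\Sigma=\Sigma_{AA}$.

- A *neighbourhood regression* has $A=\mathsf V\setminus\{i\}$ and $J=N_i$.
- A *parent regression* has $A=\mathrm{pre}_i(\sigma^0)\cap N_i\neq\emptyset$ for some true order $\sigma^0$, and $J=\mathrm{pa}_i$.

Let $\check a$ and $a$ be the minima of $\|R_j\|$, $j\in J$, over the first and second family, respectively. Write $\Sigma_{jk}=D_jC_{jk}D_k$, where $D_j=\Sigma_{jj}^{1/2}$ and $C$ is the correlation operator (Baker, 1973). Let $D_J=\operatorname{diag}(D_j:j\in J)$.

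**Assumption 3** (LL7). There is $c>0$ such that $C_{\mathsf V\mathsf V}\ge cI$.

**Assumption 4** (LL3, LL4, LL8, LL9). There are constants $m,h>0$ and $\xi\in(0,1]$ such that, in each of these regressions:

(i) $|J|\le m$;

(ii) some $H$ supported on $J$, with $|H|_1\le h$, satisfies $(\Sigma H)_j=bR_j/\|R_j\|$ for $j\in J$;

(iii) $\|D_jC_{jJ}C_{JJ}^{-1}\|\le(1-\xi)\,b\,\|C_{JJ}D_JH\|^{-1}$ for $j\in A\setminus J$.

Part (iii) is undefined when $J$ is empty, so the assumption presupposes $J\neq\emptyset$. Section 5.1 shows that the theorem would fail if empty supports were exempted, and gives a repair for that case.

Put $G=\Sigma H$. Since $G_j=(D_jC_{jJ}C_{JJ}^{-1})(C_{JJ}D_JH)$ and $\|\Sigma_{jk}\|\le1$, we have
$$\|G_j\|=b\le h\quad(j\in J),\qquad \|G_j\|\le(1-\xi)b\quad(j\notin J). \tag{6}$$

**Assumption 5** (LL5). For some $\beta>0$, $\max_i\sum_{k>d}\{\mu_k(\Gamma_i)+\mu_k(\Sigma_{ii})\}\preceq d^{-\beta}$.

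Let $\omega_n=(d\log p/n)^{1/2}+d^{-\beta}$. For a constant $K\ge1$, put $\omega=K\omega_n$. Let $\mathcal E_K$ be the event that, for all $i,j$,
$$\|\hat\Gamma_i-\Gamma_i\|,\quad \|\hat\Lambda_{ji}-\Lambda_{ji}\|,\quad \|\hat\Sigma_{ji}-\Sigma_{ji}\|,\quad \operatorname{tr}(Q_i^\perp\Gamma_i),\quad \operatorname{tr}(P_i^\perp\Sigma_{ii}) \tag{7}$$
are all at most $\omega$. Assumptions 1 to 5 are in force from now on.

**Lemma 1.** *If $\omega_n\to0$, then $\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P(\mathcal E_K)=1$.*

The event says nothing about the distance between sample and population eigenfunctions. This is why no eigengap appears below.

### 4.2 | Order consistency

The order search needs only the following eigenvalue bound.

**Proposition 1.** *On $\mathcal E_K$, whenever $2|A|\omega\le\epsilon$,*
$$\sup_k|\mu_k(\hat\Gamma_{i|A})-\mu_k(\Gamma_{i|A})|\le3(\omega+\epsilon R_0^2).$$

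The proof also covers (4) without truncation, by taking $P$ and $Q$ to be identities.

### 4.3 | Functional additive regression consistency

Call a pair $(B,Z)$ *aligned with weights $w$* if $w$ is a probability vector on $A$, $B_j=w_jZ_j$ for all $j$, and $w_j>0$ only when $\|Z_j\|=|Z|_\infty$. This is a way of writing that $Z$ is a subgradient of $\frac12|\cdot|_1^2$ at $B$. By Assumption 4(ii) and (6), $(R,G)$ is aligned with weights $v_j=\|R_j\|/b$.

**Lemma 2.** *If $(B,Z)$ and $(R,G)$ are aligned with weights $w$ and $v$, then*
$$\sum_j(w_j+v_j)\|Z_j-G_j\|^2\le2\langle Z-G,B-R\rangle .$$

This inequality is the main tool for the next result.

**Proposition 2.** *Fix $K$, and suppose $\omega_n^{1/3}+\lambda\prec\lambda^{1/2}a$. For large $n$, on $\mathcal E_K$, every minimizer $\hat B$ of (5) in every parent regression has support $J$ and satisfies*
$$|\hat B-R|_1\preceq(\omega^{1/3}+\lambda)\,b/a\prec\lambda^{1/2}.$$
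*The bounds are uniform over samples and regressions. The same holds for neighbourhood regressions, with $(\check\lambda,\check a)$ in place of $(\lambda,a)$.*

### 4.4 | Graph consistency

**Theorem 1.** *Suppose Assumptions 1 to 5 hold, and*
$$\omega_n^{1/3}+\lambda\prec\lambda^{1/2}a,\qquad \omega_n^{1/3}+\check\lambda\prec\check\lambda^{1/2}\check a, \tag{8}$$
$$\omega_n\prec\epsilon,\qquad \omega_n+\epsilon R_0^2\prec\gamma_q\,(1\wedge\theta_q/q). \tag{9}$$
*Then, with probability tending to one, $\hat N_i=N_i$ for all $i$, $\hat\sigma\in\mathfrak S^0$ and $\hat{\mathsf E}=\mathsf E^0$. Moreover, $\max_i|\hat B_i-(B_i^0,0)|_1=o_P(\lambda^{1/2})=o_P(1)$.*

To state the original conditions we need some further notation. Let $\nu_d$ be the smallest gap among the $d+1$ leading eigenvalues of any $\Gamma_i$ or $\Sigma_{ii}$. Let $\nu_q(N)$ be the smallest gap among the $q+1$ leading eigenvalues of any $\Gamma_{i|A}$ with $A\subseteq N_i$. Let $\lambda_d^0$ and $\check\lambda_d^0$ be the minima of $\mu_d(\Sigma_{JJ})$ over the parent and neighbourhood regressions. Put $\eta_2=(a\lambda_d^0)\wedge1$, $\check\eta_2=(\check a\check\lambda_d^0)\wedge1$, and
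$$\eta_1=\epsilon^{-1}\big(\max_i|N_i|\big)\big\{\nu_d^{-1}d^2(\log p/n)^{1/2}+d^{-\beta}\big\}+\epsilon^{1/2}R_0 .$$

**Corollary 1** (Lee & Li, 2022, Theorem 6). *Suppose Assumptions 1 to 5 hold. Suppose that*
$$(\lambda^{-1}d^{-\beta})\vee\lambda\preceq\eta_2\lambda^{1/2}a^2,\qquad (\log p/n)^{1/2}\prec d^{-2}\nu_d\,\eta_2\lambda^{3/2}a^2, \tag{10}$$
*that (10) also holds with $(\check\lambda,\check a,\check\eta_2)$ in place of $(\lambda,a,\eta_2)$, and that*
$$\eta_1\prec(\theta_q\gamma_q/q)\wedge\nu_q(N). \tag{11}$$
*Then $\max_i\|\hat B_i-(B_i^0,0)\|\to0$ in probability, and $\mathbb P(\hat{\mathsf E}\ne\mathsf E^0)\to0$.*

The original statement has further hypotheses, such as those involving its quantity $\eta_3$, which we omit because they are not needed. We have corrected evident misprints: the sign of $m$ in LL3, the accent on $H$ and the norm subscript in LL9(c), and the accents on $\lambda$ in their Theorem 5.

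## 5 | DISCUSSIONS

We close with two remarks on the hypotheses. Neither is used in the proofs.

### 5.1 | Regressions with empty support

The penalty in (5) has zero derivative at the origin, so zero is a minimizer only if $W=0$. Let $i$ be a node without parents, let $j\in A$ be a non-descendant of $i$, and suppose $\kappa_j(x,x)>0$ for all $x$. Let $f$ and $\psi$ be leading eigenfunctions of $\hat\Gamma_i$ and $\hat\Sigma_{jj}$.

Since $X_i=\varepsilon_i$ is Gaussian, the vector of the $n$ sample values of $\langle f,X_i\rangle$ is nonzero and rotation invariant. It is independent of the nonzero vector of sample values of $\langle\psi,\phi_j\rangle$. Hence $\langle\psi,W_jf\rangle\ne0$ almost surely, and the regression selects a false predictor. In particular, graph recovery fails if two parentless nodes are neighbours of each other, because one of them precedes the other in every order. So Assumption 4 cannot be waived for empty supports.

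A small change to the procedure covers this case: replace a solution of (5) by zero whenever $|\hat B|_1\le\lambda^{1/2}$, using $\check\lambda$ in Step 1. If $J=\emptyset$, then $\Lambda_{Ai}=0$ and $|W|_\infty\le\omega$ on $\mathcal E_K$. Comparing (5) at $\hat B$ and at zero gives $|\hat B|_1\le2\omega/\lambda\prec\lambda^{1/2}$, so the solution is discarded. If $J\neq\emptyset$, Proposition 2 gives $|\hat B|_1\ge a/2>\lambda^{1/2}$, so it is kept. Theorem 1 therefore holds for the modified procedure with Assumption 4 imposed only when $J\neq\emptyset$.

### 5.2 | Spectral conditions

Condition (10) implies $d^{-\beta}\preceq(\lambda_d^0)^4$. Suppose the tail bound in Assumption 5 held at every truncation level, and not just along the chosen sequence $d$. Removing $\lfloor(d-1)/m\rfloor$ leading eigenfunctions from each block of $\Sigma_{JJ}$ would then show that $\lambda_d^0\preceq d^{-\beta}$. This is impossible because $d\to\infty$, as shown in Section A.6. The original conditions thus require a steep drop in the spectrum near the truncation point.

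Theorem 1 has no such requirement. For example, suppose $a,\check a,\gamma_q,\theta_q$ are bounded away from zero and $q,R_0$ are bounded. Then (8) and (9) hold with $\lambda=\check\lambda=\epsilon=\omega_n^{1/2}$ whenever $d\to\infty$ and $d\log p/n\to0$.

## APPENDIX | PROOFS

### A.1 | Proof of Lemma 1

We use Bernstein's inequality in a separable Hilbert space (Pinelis & Sakhanenko, 1986; Yurinsky, 1995, Theorem 3.3.4). If $\zeta$ is centred and $E\|\zeta\|^k\le k!L^k/2$ for all $k\ge2$, then
$$\mathbb P(\|E_n\zeta\|\ge t)\le2\exp\{-nt^2/(2L^2+2Lt)\}.$$

By (1) and (6), $\|X_i\|\le h+\|\varepsilon_i\|$. The variable $\|\varepsilon_i\|^2$ is a weighted sum of $\chi_1^2$ variables with total weight $E\|\varepsilon_i\|^2\le E\|X_i\|^2\le m_0$. Minkowski's inequality gives $E\|\varepsilon_i\|^{2k}\le k!(2m_0)^k$.

The tensors $X_i\otimes X_i$, $\phi_j\otimes X_i$ and $\phi_j\otimes\phi_i$ have norm at most $1+\|X_i\|^2$. After centring, they therefore satisfy the moment condition with a common constant $L$. A union bound shows that the first three quantities in (7) are $O_P\{(\log p/n)^{1/2}\}$, uniformly in $i,j$.

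Let $Q_0$ project onto $d$ leading eigenfunctions of $\Gamma_i$. By the definition of $Q_i$, $\langle Q_0-Q_i,\hat\Gamma_i\rangle\le0$. Hence
$$\operatorname{tr}(Q_i^\perp\Gamma_i)-\operatorname{tr}(Q_0^\perp\Gamma_i)\le\langle Q_0-Q_i,\Gamma_i-\hat\Gamma_i\rangle\le2d^{1/2}\|\hat\Gamma_i-\Gamma_i\| .$$
Assumption 5 bounds $\operatorname{tr}(Q_0^\perp\Gamma_i)$. The same argument applies to $P_i$. ∎

### A.2 | Proof of Proposition 1

Let $\hat\ell$ be the sample version of $\ell$ in (2), and let $f=Qf$ be a unit vector. Completing the square in (4) gives
$$\langle f,\hat\Gamma_{i|A}f\rangle=\min_{\psi=P\psi}\{\hat\ell(f,\psi)+\epsilon\|\psi\|^2\}.$$
On $\mathcal E_K$,
$$|\hat\ell(f,\psi)-\ell(f,\psi)|\le\omega(1+|\psi|_1)^2\le2\omega+\epsilon\|\psi\|^2 .$$
By (2), the minimum is therefore at least $\langle f,\Gamma_{i|A}f\rangle-2\omega$.

For an upper bound, take $\psi=PR_{i|A}f$. Then $\|\psi\|\le R_0$, and
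$$\|\psi-R_{i|A}f\|_\Sigma^2\le R_0^2\operatorname{tr}(P^\perp\Sigma_{AA})\le R_0^2|A|\omega\le\epsilon R_0^2 .$$
The two bounds give $\|\hat\Gamma_{i|A}-Q\Gamma_{i|A}Q\|_{\rm op}\le2\omega+3\epsilon R_0^2$.

Finally, $Q\Gamma_{i|A}Q$ has the same nonzero eigenvalues as $\Gamma_{i|A}^{1/2}Q\Gamma_{i|A}^{1/2}$. The latter differs from $\Gamma_{i|A}$ by a positive semidefinite operator with trace $\operatorname{tr}(Q^\perp\Gamma_{i|A})\le\operatorname{tr}(Q^\perp\Gamma_i)\le\omega$. The claim follows from Weyl's inequality, which bounds the change in each eigenvalue by the operator norm of the perturbation. ∎

### A.3 | Proof of Lemma 2

For each $j$,
$$2\langle Z_j-G_j,w_jZ_j-v_jG_j\rangle=(w_j+v_j)\|Z_j-G_j\|^2+(w_j-v_j)(\|Z_j\|^2-\|G_j\|^2).$$
Since $w$ is concentrated where $\|Z_j\|$ is largest, $\sum_j(w_j-v_j)\|Z_j\|^2\ge0$. Likewise, $\sum_j(v_j-w_j)\|G_j\|^2\ge0$. Summing over $j$ completes the proof. ∎

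### A.4 | Proof of Proposition 2

The argument is the same for both families, so consider a parent regression. Put $r=(\omega^{1/3}+\lambda)b/a$. The rate condition and $a\le b\le h$ give
$$r\prec\lambda^{1/2}b,\qquad \lambda^{1/2}\prec a,\qquad \omega^{1/4}\prec b,\qquad \omega/\lambda+\omega^{1/2}\preceq r. \tag{A1}$$

The diagonal blocks of $M$ and $\Sigma$ have norm at most one. By Cauchy–Schwarz, $|MB|_\infty\le\|B\|_M$ and $\|B\|_\Sigma\le|B|_1$. We also use repeatedly that an operator whose blocks have norm at most $t$ maps $|\cdot|_1$ to $|\cdot|_\infty$ with norm at most $t$.

Since $\|\phi_k\|\le1$, on $\mathcal E_K$ we have
$$\|P_j^\perp\Sigma_{jk}\|\le\{\operatorname{tr}(P_j^\perp\Sigma_{jj})\}^{1/2}\le\omega^{1/2},\qquad \|M_{jk}-\Sigma_{jk}\|\le\omega+2\omega^{1/2}\le3\omega^{1/2}. \tag{A2}$$

**Step 1: a comparison point.** Let $Y=RQ^\perp+\lambda H$, which is supported on $J$, and let $e=\lambda^{-1}\{W-M(R-Y)\}-G$. We show that
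$$|e|_\infty\preceq r,\qquad \|Y_j\|\preceq rv_j\quad(j\in J). \tag{A3}$$

Since $\Lambda_{Ai}=\Sigma R$ and $G=\Sigma H$,
$$e=\lambda^{-1}P\{(\hat\Lambda_{Ai}-\Lambda_{Ai})-(\hat\Sigma_{AA}-\Sigma)PR+\Sigma P^\perp R\}Q+(M-\Sigma)H .$$
As $R_j=v_jG_j$, (A2) gives $|P^\perp R|_1\le|P^\perp\Sigma H|_\infty\le h\omega^{1/2}$. Applying (A2) again, $|\Sigma P^\perp R|_\infty\le h\omega$. Hence $|e|_\infty\le(1+2h)\omega/\lambda+3h\omega^{1/2}\preceq r$.

For the second bound, let $g=\max_{j\in J}\|G_jQ^\perp\|$. We have $\|HQ^\perp\|_\Sigma^2=\langle GQ^\perp,HQ^\perp\rangle\le gh$. Since $R^*\Sigma R\le\Gamma_i$, we also have $\|RQ^\perp\|_\Sigma^2\le\operatorname{tr}(Q^\perp\Gamma_i)\le\omega$. Because $v_j\ge a/b$ on $J$,
$$(a/b)g^2\le\sum_jv_j\|G_jQ^\perp\|^2=\langle\Sigma HQ^\perp,RQ^\perp\rangle\le(gh\omega)^{1/2}.$$
Thus $g^3\le h\omega(b/a)^2$, so $g\preceq r$. Therefore $\|Y_j\|\le v_j(g+\lambda hb/a)\preceq rv_j$.

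**Step 2: the basic inequality.** Let $Z=\lambda^{-1}(W-M\hat B)$. The optimality condition for (5) says that $|Z|_\infty\le|\hat B|_1$, and that $Z_j=|\hat B|_1\hat B_j/\|\hat B_j\|$ whenever $\hat B_j\ne0$. So $(\hat B,Z)$ is aligned with weights $w_j=\|\hat B_j\|/|\hat B|_1$. If $\hat B=0$, then $Z=0$ and any weights will do.

Put $F=Z-G$ and $U=\hat B-R+Y$, so that $F=e-\lambda^{-1}MU$. Define $T\ge0$ by
$$T^2=\lambda^{-1}\|U\|_M^2+\langle F,\hat B-R\rangle=\langle e,U\rangle-\langle F,Y\rangle .$$
Lemma 2 shows that $\langle F,\hat B-R\rangle\ge0$. Together with Cauchy–Schwarz, it gives
$$\|U\|_M\le\lambda^{1/2}T,\qquad \sum_j(w_j+v_j)\|F_j\|\le2T. \tag{A4}$$
By (A3) and (A4),
$$T^2\preceq r\,(|U|_1+T). \tag{A5}$$

**Step 3: the estimation error.** By alignment,
$$U_j=Y_j+w_jF_j+(w_j-v_j)G_j .$$
For $j\in J$, taking the inner product with $G_j$ yields
$$b\,|w_j-v_j|\le b^{-1}|\langle U_j,G_j\rangle|+\|Y_j\|+w_j\|F_j\| .$$
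Since $w$ and $v$ are probability vectors and $v$ is supported on $J$, we have $\sum_j|w_j-v_j|\le2\sum_{j\in J}|w_j-v_j|$. Combining these facts with (A3) and (A4),
$$|U|_1\preceq r+T+b^{-1}\sum_{j\in J}|\langle U_j,G_j\rangle| .$$

Now use $G=\Sigma H$, Cauchy–Schwarz, Assumption 3, (A2) and (A4) in turn:
$$|\langle U_j,G_j\rangle|\le\|H\|_\Sigma\|D_jU_j\|\le hc^{-1/2}\|U\|_\Sigma\preceq\|U\|_M+\omega^{1/4}|U|_1\le\lambda^{1/2}T+\omega^{1/4}|U|_1 .$$
Since $|J|\le m$ and $\lambda^{1/2}+\omega^{1/4}\prec b$, we conclude that $|U|_1\preceq r+T$. Then (A5) gives $T\preceq r$. Consequently,
$$|\hat B-R|_1\le|U|_1+|Y|_1\preceq r\prec\lambda^{1/2}\prec a .$$
In particular, $\hat B_j\neq0$ for every $j\in J$.

**Step 4: the support.** By (A1), (A3) and (A4),
$$|Z-G|_\infty\le|e|_\infty+\lambda^{-1}\|U\|_M\preceq r+r\lambda^{-1/2}\prec b .$$
For large $n$, (6) therefore gives $\|Z_j\|<(1-\xi/2)b<\|Z_k\|$ for all $j\notin J$ and $k\in J$. Alignment forces $w_j=0$, and hence $\hat B_j=0$, for all $j\notin J$. ∎

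### A.5 | Proof of Theorem 1

Condition (8) implies $\omega_n\to0$ and $\lambda\to0$. By Lemma 1, it suffices to fix $K$ and argue on $\mathcal E_K$ for large $n$.

Proposition 2 gives $\hat N_i=N_i$ for all $i$. Since $|N_i|\le m$, Proposition 1 and (9) give, for all $A\subseteq N_i$,
$$|\hat s_i(A)-s_i(A)|\le6q(\omega+\epsilon R_0^2)/\gamma_q<\theta_q/2 .$$
Replacing $\mathrm{pre}_i(\sigma)$ by $\mathrm{pre}_i(\sigma)\cap N_i$ cannot decrease $s_i$. For a true order it leaves $s_i$ unchanged, because $\mathrm{pa}_i\subseteq N_i$. Hence, for $\sigma\notin\mathfrak S^0$ and $\sigma^0\in\mathfrak S^0$,
$$\hat S(\sigma)>S(\sigma)-p\theta_q/2\ge S(\sigma^0)+p\theta_q/2>\hat S(\sigma^0).$$
Thus $\hat\sigma\in\mathfrak S^0$.

Every nonempty predictor set in Step 3 of Section 3 now defines a parent regression, and an empty one occurs only at a node without parents. Proposition 2 holds for all parent regressions simultaneously. It gives $\hat{\mathsf E}=\mathsf E^0$ and the error bound. ∎

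### A.6 | Proof of Corollary 1

We verify (8) and (9). Since $\nu_q(N)\le\gamma_q\le m_0$, condition (11) gives $\eta_1\to0$ and $\eta_1\prec\gamma_q(1\wedge\theta_q/q)$.

We first show that $\epsilon\to0$. For every $A$, we have $\Gamma_{i|A}\le\Gamma_i\le\Gamma_{i|\mathrm{pa}_i}+mR_0^2I$. By (3), this implies $\theta_q\le qmR_0^2/\gamma_q$. So (11) gives $\epsilon R_0^2\le\eta_1^2\prec\eta_1\prec R_0^2$, as required.

Since $\nu_d\le1$, we have $\omega_n/\epsilon\le\eta_1\to0$. It follows that $\omega_n\prec\epsilon$, that $d\to\infty$, and that $\omega_n+\epsilon R_0^2\preceq\eta_1$. This proves (9).

Finally, $\operatorname{tr}(\Sigma_{JJ})\le m$, so $\lambda_d^0\le m/d\to0$ and $\eta_2\prec a$. Condition (10) then gives $\omega_n\prec\lambda^{3/2}a^3$ and $\lambda\prec\lambda^{1/2}a^3\preceq\lambda^{1/2}a$. This is the first part of (8), and the second follows in the same way. Theorem 1 applies, and $\|\cdot\|\le|\cdot|_1$ completes the proof. ∎
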